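# A MARTINGALE INEQUALITY FOR CLASSES OF SETS OF FINITE BREADTH

Claude

*Autonomous unpublished manuscript*

Martingales generated by independent random variables and indexed by a class of sets are considered. For $1<p<r<\infty$, Doob's $L_p$ inequality, with the supremum replaced by an arbitrary mean of order $r$, is shown to hold if and only if the class has finite breadth. The supremum over $N$ sets of such a class costs a factor $O(N^\varepsilon)$ for every $\varepsilon>0$, and this too fails for all other classes. Applications are made to uniform martingale convergence and to the empirical process with a Poisson sample size.

*AMS subject classifications.* Primary 60G42, 60G48; Secondary 60E15, 60F15.

*Key words and phrases.* Doob's inequality, set-indexed martingale, breadth, Vapnik–Chervonenkis class, empirical process.

**1. Introduction.** Let $\{X_i, i\in I\}$ be independent rv's with values in arbitrary measurable spaces. For $C\subset I$ and an integrable function $f$ of the $X_i$'s, write
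$$E_Cf=E(f\mid X_i,\ i\in C).$$
By independence $E_CE_D=E_{C\cap D}$, so $\{E_Cf, C\in\mathscr C\}$ is a martingale for any class $\mathscr C$ of subsets of $I$. We ask for which classes the whole martingale is controlled by the single variable $f$.

The question is suggested by Wellner [20], who bounded the weighted uniform empirical process in terms of one sum of i.i.d. rv's. The essential step there is Doob's inequality for the $\sigma$-fields generated by the observations in $[0,t]$. One would like to know what may replace these intervals.

If $\mathscr C$ is a chain and $p>1$, Doob's inequality [7] gives
$$\big\|\sup_{C\in\mathscr C}|E_Cf|\big\|_p\le K\|f\|_p \tag{1}$$
with $K=p/(p-1)$. Cairoli's iteration [4] extends (1) to intersections of sets drawn from a fixed number of chains. Related estimates for sets of bounded size are contained in the moment inequalities for $U$-statistics [10]. No such inequality holds for general partial orders, as examples of Dieudonné [6] and Dubins and Pitman [8] show; see [13] for the general theory of set-indexed martingales. When $f$ is a sum of independent terms, the appropriate hypothesis is that $\mathscr C$ be a Vapnik–Chervonenkis (VC) class. This goes back to Dudley [9], and Bednorz and Latała [1] proved the corresponding maximal inequality for sums in any Banach space.

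For general $f$ the dividing line is elsewhere. The *breadth* of $\mathscr C$ is the supremum of those $m$ for which there are points $x_1,\dots,x_m\in I$ and sets $C_1,\dots,C_m\in\mathscr C$ with
$$x_a\in C_b\quad\text{if and only if}\quad a\ne b. \tag{2}$$
The term comes from lattice theory [2]. The breadth is the VC dimension of the class of all finite intersections of members of $\mathscr C$ (compare [12]), so it is at least the VC dimension of $\mathscr C$. Boxes in $\mathbb R^k$, linear subspaces of $\mathbb R^k$, and balls in a tree have finite breadth. Half-planes and discs do not.

Our main result, Theorem 1, concerns the inequality
$$\Big\|\Big(\sum_{C}\nu(C)\,|E_Cf|^r\Big)^{1/r}\Big\|_p\le K\|f\|_p , \tag{3}$$
where $\nu$ is any finitely supported probability measure on $\mathscr C$. For $r\le p$ this is true for every class with $K=1$, by Jensen's inequality, while the limiting case $r=\infty$ is (1). We show that for $1<p<r<\infty$ it holds, with $K$ independent of $\nu$, of $f$ and of the laws of the $X_i$, precisely when $\mathscr C$ has finite breadth.

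Corollaries 1 and 2 return to the supremum. For functions of $n$ variables, the best constant in (1) grows more slowly than every power of $n$ if the breadth is finite, polynomially for the remaining VC classes, and exponentially otherwise. We do not prove that it stays bounded for every class of finite breadth; that question is left open. Theorem 2 deduces almost sure convergence, uniformly over a class of finite breadth, for functions which can be approximated at a polynomial rate. Theorem 3 treats statistics of an empirical measure with Poisson sample size.

**2. The inequality.** The proof of Theorem 1 is an induction on the breadth, and it uses two lemmas. Lemma 1 shows that the breadth drops on part of the ground set once the sets are known to contain a given point. Lemma 2 allows us, at the cost of a constant factor, to assume that they do contain a given point.

The *trace* of $\mathscr C$ on $J\subset I$ is $\{C\cap J: C\in\mathscr C\}$, regarded as a class of subsets of $J$. Passing to a trace or to a subclass does not increase the breadth. Breadth zero means that every member is the whole ground set.

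LEMMA 1. *Let $\mathscr C$ be a class of subsets of a finite set, of breadth at most $d$, where $d\ge1$.*

(i) *Every set $S$ of points has a subset $S_0$ with at most $d$ elements such that each $C\in\mathscr C$ containing $S_0$ contains $S$.*

(ii) *If $D\in\mathscr C$ and $x\notin D$, then the trace on $D$ of $\{C\in\mathscr C: x\in C\}$ has breadth at most $d-1$.*

(iii) *Let $\nu$ be a measure on $\mathscr C$ of mass at most one, and let $0<\gamma<1$. Then the points $j$ with $\nu\{C: j\in C\}>\gamma$ can be covered by at most $R=\lceil c_0d\gamma^{-2}\rceil$ sets from the support of $\nu$, where $c_0$ is an absolute constant.*

PROOF. (i) Take $S_0\subset S$ minimal such that each $C\in\mathscr C$ containing $S_0$ contains $S$. For each $x\in S_0$ some member of $\mathscr C$ contains $S_0\setminus\{x\}$ but not $S$, and hence omits $x$. This is a configuration (2), so $|S_0|\le d$.

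(ii) A configuration (2) in the trace extends to one in $\mathscr C$ by adjoining the point $x$ and the set $D$.

(iii) We use the $\varepsilon$-net theorem of Haussler and Welzl ([11]; see [15], Theorem 10.2.4). It states that, for a family of VC dimension at most $d$ in a finite probability space, there is a set of at most $c\,d\gamma^{-1}\log(2/\gamma)$ elements which meets every member of probability greater than $\gamma$. Apply it to the support of $\nu$, with the normalized measure, and to the family of sets $\{C:j\in C\}$. This family has VC dimension at most $d$, since shattering $C_1,\dots,C_m$ would produce points satisfying (2). □

For the second lemma fix $1<p\le2\le r<\infty$. If $\nu$ is a finite measure on the subsets of a finite set $J$, put
$$T_\nu f=\Big(\sum_C\nu(C)|E_Cf|^r\Big)^{1/r}.$$
Let $\Lambda(\nu)$ be the least constant such that $\|T_\nu f\|_p\le\Lambda(\nu)\|f\|_p$ for all independent $\{X_i,i\in J\}$ and all $f$. Then
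$$\Lambda(t\nu)=t^{1/r}\Lambda(\nu),\qquad \Lambda(\nu+\nu')\le\Lambda(\nu)+\Lambda(\nu'),\qquad \Lambda(\nu)\le\sum_C\nu(C)^{1/r}. \tag{4}$$
For $V\subset J$ let $\nu^V$ be the image of $\nu$ under $C\mapsto C\cap V$. Holding the variables outside $V$ fixed and using Fubini's theorem, we get
$$\Lambda(\nu)\le\Lambda(\nu^V)\qquad\text{if every set charged by $\nu$ contains } J\setminus V. \tag{5}$$
When $J$ is linearly ordered, let $V_i$ be the set of strict predecessors of $i$. Let $\nu_i$ be the image, under $C\mapsto C\cap V_i$, of the restriction of $\nu$ to $\{C:i\in C\}$.

LEMMA 2. *There is a constant $A\ge2$, depending only on $p$ and $r$, such that for every linear order on $J$ and every initial segment $V$,*
$$\Lambda(\nu)\le A\max\Big\{\Lambda(\nu^V),\ \max_{i\notin V}\Lambda(\nu_i)\Big\}. \tag{6}$$
*For $p=2$ one may take $A=2(r-1)^{1/2}$.*

PROOF. Two known inequalities are needed. The first is Burkholder's [3]: the square function of a real martingale closed by $f$ has $L_p$ norm at most $b_p\|f\|_p$, with $b_2=1$. The second holds because $\ell_r$ is 2-uniformly smooth for $r\ge2$ (Pisier [18]): martingale differences $Y_i$ with values in $\ell_r$ satisfy
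$$\Big\|\,\big|\textstyle\sum_i Y_i\big|_{\ell_r}\Big\|_p\le c_{p,r}\Big\|\big(\textstyle\sum_i|Y_i|_{\ell_r}^2\big)^{1/2}\Big\|_p , \tag{7}$$
with $c_{2,r}=(r-1)^{1/2}$ (see [17]).

Let $i$ range over $J\setminus V$, and write $\Lambda=\Lambda(\nu)$ and $\Lambda_*=\max_i\Lambda(\nu_i)$. Decompose
$$f=E_Vf+\sum_i g_i,\qquad g_i=(E_{V_i\cup\{i\}}-E_{V_i})f.$$
The first term satisfies $\|T_\nu E_Vf\|_p\le\Lambda(\nu^V)\|f\|_p$. Since the conditional expectations commute, the vectors $Y_i=(\nu(C)^{1/r}E_Cg_i)_C$ are martingale differences, and $E_Cg_i=0$ if $i\notin C$. Hence $|Y_i|_{\ell_r}=T_ig_i$, where
$$T_ig=\Big(\sum_{C\ni i}\nu(C)|E_Cg|^r\Big)^{1/r}.$$
We have $T_ig\le T_\nu g$ for every $g$. If $g$ depends only on the variables in $V_i\cup\{i\}$, then (5) also gives $\|T_ig\|_p\le\Lambda_*\|g\|_p$.

Put $\theta=p/2$ and
$$s_i=\Big(\sum_{j\le i}g_j^2\Big)^{1/2},\qquad s=\max_i s_i,\qquad a_i=(g_i^2s_i^{p-2})^{1/p},$$
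with $a_i=0$ where $s_i=0$. Then $a_i$ depends only on the variables in $V_i\cup\{i\}$, and $|g_i|\le a_i^\theta s^{1-\theta}$. As $u^{\theta-1}$ is nonincreasing,
$$\sum_i a_i^p\le\int_0^{s^2}u^{\theta-1}\,du=s^p/\theta .$$
Hölder's inequality, first for $E_C$ and then for the sum over $C$, gives $T_ig_i\le(T_ia_i)^\theta(T_\nu s)^{1-\theta}$. A third application yields
$$
\begin{aligned}
E\Big(\sum_i(T_ig_i)^2\Big)^{p/2}
&\le E\Big[(T_\nu s)^{p(1-\theta)}\Big(\sum_i(T_ia_i)^p\Big)^{\theta}\Big]\\
&\le\big(\Lambda^pEs^p\big)^{1-\theta}\big(\theta^{-1}\Lambda_*^pEs^p\big)^{\theta}.
\end{aligned}
$$
Combining this with (7) and Burkholder's inequality, and taking the supremum over $f$, we obtain
$$\Lambda\le\Lambda(\nu^V)+c\,\Lambda^{1-\theta}\Lambda_*^\theta,\qquad c=\theta^{-1/2}b_pc_{p,r}. \tag{8}$$
By (4), $\Lambda$ is finite. So either $\Lambda\le2\Lambda(\nu^V)$ or $\Lambda\le(2c)^{1/\theta}\Lambda_*$. □

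REMARK 1. The device of letting the unknown norm reappear with a smaller exponent, as in (8), is borrowed from harmonic analysis. See Nagel, Stein and Wainger [16], and the argument of M. Christ presented in [5].

Now let $K_{p,r}(\mathscr C)$ be the least $K$ for which (3) holds for all independent $\{X_i\}$, all $f\in L_p$, and all finitely supported probability measures $\nu$ on $\mathscr C$.

THEOREM 1. *Let $1<p<r<\infty$. Then $K_{p,r}(\mathscr C)$ is finite if and only if $\mathscr C$ has finite breadth. If the breadth is $d<\infty$, then*
$$\tfrac12\,d^{\,1/p-1/r}\le K_{p,r}(\mathscr C)\le K(p,r,d), \tag{9}$$
*where $K(p,r,d)$ depends only on its arguments. For $p\ge2$ one may take $K(p,r,d)=r^{c_dr}$, with $c_d$ depending only on $d$.*

PROOF. *The lower bound.* Given a configuration (2), let $X_{x_1},\dots,X_{x_m}$ be fair coins with values 0 and 1, and let $f$ be the indicator that all of them vanish. Then $\|f\|_p^p=2^{-m}$. On the event that the $a$th coin alone equals 1, which has probability $2^{-m}$, we have $E_{C_a}f=\frac12$. If $\nu$ is uniform on $C_1,\dots,C_m$, the left side of (3) is therefore at least
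$$\tfrac12m^{-1/r}(m2^{-m})^{1/p}.$$
This proves the lower bound in (9) and the necessity of finite breadth.

*Reductions.* It suffices to prove the upper bound for $1<p\le2\le r$. Indeed, the left side of (3) increases with $r$. Also, for $p>2$ the inequality $|E_Cf|^{p/2}\le E_C|f|^{p/2}$ gives $K_{p,r}\le K_{2,2r/p}^{2/p}\le K_{2,r}^{2/p}$. We may further assume that the ground set is finite, by merging into one variable those $X_i$ whose indices belong to exactly the same sets in the support of $\nu$.

The induction requires a more general statement. Say that a measure on the subsets of a finite set $J$ has *type* $\tau=(d_1,\dots,d_m)$ if $J$ can be partitioned into $m$ blocks, possibly empty, such that the trace of its support on the $l$th block has breadth at most $d_l$. Fix $N$, and let $L(\tau)$ be the supremum of $\Lambda(\nu)$ over all measures of type $\tau$ with mass at most one and at most $N$ atoms. By (4), $L(\tau)\le N$. For the empty type, $L=1$.

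We shall find constants $K_d\ge1$, depending only on $p$, $r$ and $d$, such that
$$L(\tau,d)\le K_dL(\tau)\qquad\text{for all $\tau$ and $N$}. \tag{10}$$
The upper bound in (9) is the case of empty $\tau$. For $d=0$, (10) holds with $K_0=1$ by (5). Let $d\ge1$ and assume (10) for $d-1$. Set
$$\gamma=d^{-1}(2A^2)^{-r},$$
and let $R$ be as in Lemma 1(iii).

*The first ordering.* Let $\nu$ have type $(\tau,d)$, mass at most one, and at most $N$ atoms. Denote its support by $\mathscr D$. Write $J=J_0\cup B$, where $B$ is the last block. Lemma 1 will always be applied to the trace of $\mathscr D$ on $B$.

Order $J$ by placing $J_0$ first and then listing $B$ so that
$$\pi(i)=\nu\{C:i\in C\}$$
is nonincreasing. Lemma 2, with $V=J_0$, gives
$$\Lambda(\nu)\le A\max\Big\{L(\tau),\ \max_{i\in B}\Lambda(\nu_i)\Big\}. \tag{11}$$
Fix $i\in B$, let $U$ be the set of its strict predecessors in $B$, and define
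$$
\begin{aligned}
G&=\big\{j\in U:\ \nu\{C:i\in C,\ j\notin C\}\le\gamma\big\},\\
\mathscr G&=\big\{C\in\mathscr D:\ C\supset G\cup\{i\}\big\},\\
\bar G&=\big\{j\in U:\ j\in C\text{ for all }C\in\mathscr G\big\}.
\end{aligned}
$$
By Lemma 1(i), a member of $\mathscr D$ which does not contain $G$ omits one of at most $d$ fixed points of $G$. Hence
$$\nu\{C:i\in C,\ C\notin\mathscr G\}\le d\gamma. \tag{12}$$
For $j\in U\setminus G$, the choice of order gives
$$\nu\{C:j\in C,\ i\notin C\}=\nu\{C:i\in C,\ j\notin C\}+\pi(j)-\pi(i)>\gamma .$$
Apply Lemma 1(iii) to the restriction of $\nu$ to the sets omitting $i$. It provides at most $R$ sets $D_1,D_2,\dots\in\mathscr D$ with
$$U\setminus G\subset\bigcup_{k\ge1} D_k,\qquad i\notin D_k\quad(k\ge1). \tag{13}$$

*The second ordering.* The measure $\nu_i$ lives on the subsets of $J_0\cup U$. Reorder this set so that $J_0\cup\bar G$ is an initial segment, and apply Lemma 2 to $\nu_i$. There are two kinds of terms on the right side of (6).

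The first is $\Lambda(\nu_i^{J_0\cup\bar G})$. Split this measure into the part coming from $\mathscr G$ and the rest. All sets in the first part contain $\bar G$, so (5) applies to it. The rest has type $(\tau,d)$ and, by (12), mass at most $d\gamma$. Thus (4) gives
$$\Lambda(\nu_i^{J_0\cup\bar G})\le L(\tau)+(d\gamma)^{1/r}L(\tau,d). \tag{14}$$

The other terms are $\Lambda(\mu)$ with $\mu=(\nu_i)_x$ and $x\in U\setminus\bar G$. Here $\mu$ is carried by the traces, on $J_0\cup U'$ for some $U'\subset U$, of members of $\mathscr D$ which contain both $i$ and $x$. Since $x\notin\bar G$, some $D_0\in\mathscr G$ omits $x$, and this set contains $G$.

By (13) we can therefore partition $U'$ into pieces $U_0,\dots,U_R$, each nonempty $U_k$ being contained in $D_k$. Every $D_k$ omits either $i$ or $x$. So by Lemma 1(ii) the support of $\mu$ has breadth at most $d-1$ on every piece. Applying the induction hypothesis $R+1$ times, we get
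$$\Lambda(\mu)\le HL(\tau),\qquad H=K_{d-1}^{R+1}. \tag{15}$$

From (11), (14) and (15),
$$\Lambda(\nu)\le A^2\big\{HL(\tau)+(d\gamma)^{1/r}L(\tau,d)\big\}=A^2HL(\tau)+\tfrac12L(\tau,d).$$
Take the supremum over $\nu$ and recall that $L(\tau,d)$ is finite. This proves (10) with $K_d=2A^2H$.

*The constant for $p=2$.* In this case (15) also holds with
$$H=(R+1)^{d/2}K_{d-1}^d. \tag{16}$$
To see this, let $E^j$ denote integration over $X_j$, and use the orthogonal (Hoeffding) decomposition
$$f=\sum_{S\subset U'}f_S,\qquad f_S=\prod_{j\in S}(1-E^j)\prod_{j\in U'\setminus S}E^j\,f .$$
It satisfies $E_Cf_S=1_{[S\subset C]}E_{C\cup U'}f_S$.

For each $S$ choose $S_0$ as in Lemma 1(i), and then a $d$-tuple $a(S)$ of pieces which cover $S_0$. For a $d$-tuple $a$, let $W_a$ be the union of its pieces, and let $f^a$ be the sum of those $f_S$ with $a(S)=a$. For such $S$, and for $C$ in the support of $\mu$, the inclusions $S\subset C$ and $S\cap W_a\subset C$ are equivalent. Therefore
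$$E_Cf^a=E_{C\cup(U'\setminus W_a)}f^a .$$
By (5) and at most $d$ applications of the induction hypothesis,
$$\|T_\mu f^a\|_2\le K_{d-1}^dL(\tau)\|f^a\|_2.$$
The $f^a$ are orthogonal, and there are $(R+1)^d$ of them. Summing over $a$ and using the Cauchy–Schwarz inequality gives (15) with the value (16).

Finally, $2A^2\le8r$ and $R\le 1+c_0d^3(8r)^{2r}$. The recursion $K_d=2A^2H$ thus yields $K_d\le r^{c_dr}$ for all $r\ge2$. □

REMARK 2. The following classes have finite breadth.

- Orthants and boxes in $\mathbb R^k$ have breadth at most $k$ and $2k$. In general, breadths at most add when members of two classes are intersected.
- Zero sets of functions from a linear space of dimension $k$ have breadth at most $k$, since (2) makes the functions linearly independent.
- Subgroups of $(\mathbb Z/q^l\mathbb Z)^k$, $q$ prime, have breadth at most $k$ for all $q$ and $l$. The points in (2) generate a subgroup irredundantly, and its rank is at most $k$.
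- Balls in a tree have breadth at most 2. A ball which contains two points of a finite set at maximal distance contains the whole set.

Half-planes and discs have infinite breadth, as one sees by taking the points in (2) on a circle.

REMARK 3. Since $\|E_Cf\|\le E_C\|f\|$, the upper bounds of this section hold with the same constants for $f$ with values in any Banach space.

For $N$ arbitrary sets, bounding a maximum by a sum gives (1) with $K=N^{1/p}$. The example at the start of the proof shows that this is sharp up to a factor 2. Under finite breadth the exponent can be made arbitrarily small.

COROLLARY 1. *Let $\mathscr C$ have at most $N$ members, $N\ge16$, and breadth at most $d$. For $1<p<\infty$ and $\varepsilon>0$,*
$$\big\|\max_{C\in\mathscr C}|E_Cf|\big\|_p\le K N^\varepsilon\|f\|_p , \tag{17}$$
*where $K$ depends only on $p$, $d$ and $\varepsilon$. For $p\ge2$ the factor $KN^\varepsilon$ may be replaced by $\exp\{c'_d(\log N\log\log N)^{1/2}\}$.*

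PROOF. With $\nu$ uniform, the maximum is at most $N^{1/r}$ times the mean of order $r$. For (17) take $r>\max(p,1/\varepsilon)$. For the second assertion take $r=2+(\log N/\log\log N)^{1/2}$, recalling that $K_{p,r}\le 1$ if $r\le p$. □

For any class $\mathscr C$, let $M_p(n)$ be the best constant in (1), over all laws of the $X_i$, for functions which depend on at most $n$ of the variables. For such a function the supremum involves only finitely many traces.

COROLLARY 2. *Let $1<p<\infty$.*

(a) *If $\mathscr C$ has finite breadth, then $M_p(n)=O(n^\varepsilon)$ for every $\varepsilon>0$.*

(b) *If $\mathscr C$ has infinite breadth and VC dimension $v<\infty$, then $\frac12n^{1/p}\le M_p(n)\le(n+1)^{v/p}$.*

(c) *If $\mathscr C$ is not a VC class, then $M_p(n)\ge(1+2^{-p})^{n/p}$.*

PROOF. By Sauer's lemma [19], a class of VC dimension $v$ has at most $(n+1)^v$ traces on $n$ points. This gives the upper bound in (b) and, with Corollary 1, assertion (a).

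For the lower bounds let $f$ be the indicator that $n$ fair coins all vanish. In case (b), place the coins on a configuration (2) and argue as in Theorem 1. In case (c), place them on a shattered set. Then $\sup_CE_Cf=2^{-Z}$, where $Z$ is the number of ones, and $E2^{-pZ}=(1+2^{-p})^n\|f\|_p^p$. □

**3. A uniform convergence theorem.** Let $I=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and put
$$\Phi_n(C)=E_{C\cap[n]}f.$$
For each $C$ separately, $\Phi_n(C)\to E_Cf$ almost surely. For a class of finite breadth, any polynomial rate of approximation of $f$, however slow, makes the convergence uniform, and almost the same rate is retained.

THEOREM 2. *Let $\mathscr C$ have finite breadth and let $1<p<\infty$. Suppose that $f\in L_p$ and $\|f-E_{[n]}f\|_p=O(n^{-c})$ for some $c>0$. Then there is a version $\Phi$ of $\{E_Cf,C\in\mathscr C\}$ such that $\sup_C|\Phi(C)|\in L_p$ and, for every $0<b<c$,*
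$$n^{b}\sup_{C\in\mathscr C}|\Phi_n(C)-\Phi(C)|\to0\qquad\text{a.s.}$$

PROOF. Let $h_k=E_{[2^{k+1}]}f-E_{[2^k]}f$. For $2^k\le n\le2^{k+1}$ we have $\Phi_n(C)-\Phi_{2^k}(C)=E_{[n]}E_Ch_k$. Hence
$$Z_k\equiv\max_{2^k\le n\le2^{k+1}}\sup_C|\Phi_n(C)-\Phi_{2^k}(C)|\le\max_nE_{[n]}\big(\sup_C|E_Ch_k|\big).$$
Doob's inequality and Corollary 2(a) give $\|Z_k\|_p=O(2^{k(\varepsilon-c)})$ for every $\varepsilon>0$. So $\sum_k2^{kb}Z_k$ belongs to $L_p$, and in particular is finite almost surely.

If $2^k\le n<2^{k+1}$ and $n'\ge n$, then
$$\sup_C|\Phi_{n'}(C)-\Phi_n(C)|\le2\sum_{l\ge k}Z_l.$$
Thus $\Phi_n$ converges uniformly at the stated rate, and the supremum of the limit is in $L_p$. The limit is a version of $E_Cf$ because $E_{[n]}f\to f$ in $L_p$. □

REMARK 4. The VC property does not suffice in Theorem 2. Let $\mathscr C$ consist of the complements of single points, so that its VC dimension is one, and let the $X_i$ be fair coins. Divide $I$ into consecutive blocks of lengths $2^k-1$, $k\ge2$. Let $H_k$ be the event that the block of length $2^k-1$ is a word of the Hamming code, so that $P(H_k)=2^{-k}$. Then $f=\sum_k k1_{H_k}$ satisfies the approximation hypothesis for every $c<1/p$.

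Every binary word of length $2^k-1$ is within distance one of a codeword. Hence $\sup_C\Phi_n(C)\ge k/2$ at every sample point once $n\ge2^{k+1}$, and $\sup_C\Phi_n(C)\to\infty$.

**4. The empirical process.** Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $Q$ on a measurable space. Following Kac [14], take an independent Poisson number of observations with mean $n$. Let $\eta$ be their counting measure and $|\eta|$ its total mass. Let $\eta_C$ be the restriction of $\eta$ to $C$, and put $\mathscr F_C=\sigma(\eta_C)$.

The restrictions of $\eta$ to disjoint sets are independent. So the upper bound of Theorem 1 applies to $E(f\mid\mathscr F_C)$, for any statistic $f=f(\eta)$, with a constant free of $n$ and $Q$. For the supremum over an infinite class, the size of the sample takes the place of the number of sets.

THEOREM 3. *Let $\mathscr C$ be a countable class of measurable sets, let $1<p<\infty$, and let $m\ge n\ge2$ be integers. If $\mathscr C$ has breadth at most $d$, then for every $\varepsilon>0$ and every statistic $f$ which vanishes on $[|\eta|>m]$,*
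$$\Big\|1_{[|\eta|\le m]}\sup_{C\in\mathscr C}|E(f\mid\mathscr F_C)|\Big\|_p\le Km^\varepsilon\|f\|_p , \tag{18}$$
*where $K$ depends only on $p$, $d$ and $\varepsilon$. If $\mathscr C$ has infinite breadth, then for some $Q$ and some such $f\neq0$ the left side is at least $e^{-1}n^{1/p}\|f\|_p$.*

With $m=2n$, the excluded event $[|\eta|>m]$ has probability at most $(e/4)^n$.

PROOF. We may assume $f\ge0$ and $d\ge1$. Construct $\eta$ by thinning, as follows. Let $z_1,\dots,z_k$ be a sample from $Q$ whose size $k$ is Poisson with mean $mn$, and retain each point independently with probability $1/m$. The retained points form $\eta$. The discarded points form an independent Poisson process of intensity $(m-1)nQ$.

Let $g_C$ be the conditional expectation of $f$ given $k$, the points $z_j$, and the retention indicators of those $z_j$ which lie in $C$. Given the points, the indicators are independent. The sets $\{j:z_j\in C\}$ form a class of breadth at most $d$ with at most $(k+1)^d$ members. By Corollary 1, for $0<\delta\le1$,
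$$E\sup_Cg_C^p\le K'E\big[(k+1)^\delta f^p\big]\le K'(m^2+1)^\delta Ef^p , \tag{19}$$
with $K'$ depending only on $p$, $d$ and $\delta$. The second inequality uses $|\eta|\le m$ on $[f\ne0]$, the independence of the discarded points, and Jensen's inequality.

Next we compare $g_C$ with $E(f\mid\mathscr F_C)$. To compute $g_C$ one thins the points outside $C$ afresh. Therefore
$$E(g_C\mid\eta)=E\big(f(\eta_C+\zeta_1+\zeta_2)\mid\eta\big),$$
where $\zeta_1$ is a $1/m$ thinning of the part of $\eta$ outside $C$, and $\zeta_2$ is an independent Poisson process of intensity $(1-1/m)nQ$ on $C^c$.

On $[|\eta|\le m]$ we have $P(\zeta_1=0\mid\eta)\ge(1-1/m)^m\ge\frac14$. The law of $\zeta_2$ has density
$$e^{nQ(C^c)/m}(1-1/m)^{|\zeta|}$$
with respect to the Poisson law of intensity $nQ$ on $C^c$. This density is at least $\frac14$ whenever $f(\eta_C+\zeta)\ne0$, since then $|\zeta|\le m$. Hence on $[|\eta|\le m]$,
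$$E(f\mid\mathscr F_C)\le16\,E(g_C\mid\eta)\le16\,E\big(\sup_Dg_D\mid\eta\big).$$
Inequality (18) now follows from (19) with $\delta$ sufficiently small.

For the converse, let $Q$ be uniform on the points $x_1,\dots,x_n$ of a configuration (2), and let $f=1_{[\eta=0]}$. Then $\|f\|_p^p=e^{-n}$. The event that $\eta$ consists of one observation at $x_a$ has probability $e^{-n}$, and on it $E(f\mid\mathscr F_{C_a})=e^{-1}$. Summing over these $n$ disjoint events gives the lower bound. □
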